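# A lower bound for the warm-started variant to Sequential Quadratic Programming in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

*Abstract*—Torrisi, Grammatico, Smith and Morari proposed a variant to Sequential Quadratic Programming (SQP) for Model Predictive Control (MPC) that takes one projected gradient step per Quadratic Program (QP). They observed, without a guarantee, a large speed-up when the previous step is reused whenever it lowers the quadratic model. This paper shows that the speed-up cannot be certified from the condition number. Let the Hessian have spectrum in $[\mu,L]$ and let the step size be $1/L$. For all large $\kappa=L/\mu$ and small $\epsilon$, we construct a single-input linear MPC problem with horizon 18 and a strictly complementary solution on which relative error $\epsilon$ requires at least $\frac34\kappa(\ln(1/\epsilon)-O(1))$ iterations. With longer horizons, still independent of $\kappa$ and $\epsilon$, the factor $3/4$ approaches $1$, which is the factor achieved without any warm start.

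We then prove that the method has an accelerated local rate in nonlinear MPC, under strict complementarity, second order sufficiency and a small enough constant step size. The construction shows that this acceleration is not uniform, and that it can fail without strict complementarity.

## I. INTRODUCTION

A Model Predictive Control (MPC) law must be computed within one sampling period, so the worst-case effort of the solver matters. For linear dynamics and input constraints, the fast gradient method admits a priori iteration bounds that grow essentially as the square root of the condition number $\kappa$ [1]. The bounds for the projected gradient method grow as $\kappa$.

For nonlinear dynamics, Torrisi, Grammatico, Smith and Morari [2] replace each Quadratic Program (QP) of Sequential Quadratic Programming (SQP) by one projected gradient step. When that step starts from zero, local linear convergence is known [2, Theorem 4.1], [3]. They also propose starting from the clipped previous step whenever it gives the QP a negative cost. This warm start reduces the average solution time about twelvefold in their example, and is left as a heuristic.

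The warm start is a momentum method with a restart test, in the sense of [4]. Unit momentum also appears in greedy FISTA [5]. A comparison of costs at the extrapolated and current points appears in the APGnc method analyzed in [6]. Some restart schemes provably recover the square-root dependence [7], whereas the linear rate proven for gradient restart in [8] is not accelerated.

The closest negative result is due to Bao, Chen, Li and Sun [9]. They construct a smooth strongly convex function on which the gradient restart of Nesterov's method never occurs, by launching the iterates onto a spiral of an isotropic quadratic. That mechanism does not defeat the test of [2]. For small step sizes, this test rejects the warm start within bounded time on every positive definite quadratic, whatever the initial momentum (Lemma 4.2).

In this paper, we show that input saturation does defeat the test, in a problem of fixed size with a quadratic cost. For constant step sizes up to $1/L$, the worst-case rate of the warm start equals that of the cold start to leading order, as $\kappa$ and the horizon grow. We also prove that, for small enough steps, the heuristic is locally accelerated at strictly complementary solutions that satisfy second order sufficiency. To our knowledge, neither statement was known.

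In the construction, an oscillating input repeatedly lifts a second input off its bound. The second input then falls back, and the clipping removes a small amount of momentum. Delayed copies of this pair spread the loss over time, just enough for the test to pass at every iteration. Periodic trajectories have served to disprove acceleration of the heavy-ball method [10]. The use of the first step to supply a prescribed momentum follows [9].

Section II recalls the method and a baseline upper bound. Section III contains the lower bound, Section IV treats nonlinear MPC, and Section V lists the remaining questions.

## II. THE WARM-STARTED VARIANT TO SEQUENTIAL QUADRATIC PROGRAMMING

### A. MPC formulation and algorithm

As in [2, Section IV], we consider

$$
\min\ \sum_{j=0}^{N-1}\left\{\tfrac12x_j^\top Qx_j+\tfrac12u_j^\top Ru_j\right\}+\tfrac12x_N^\top Px_N
\quad\text{s.t.}\quad x_{j+1}=f(x_j,u_j),\ \ u\in\mathcal U, \tag{1}
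$$

where $Q,R,P\succeq0$, the vector $u$ stacks the inputs, and $\mathcal U$ is a box with projection $\Pi$. Let $\psi(u)$ be the predicted state sequence, $J(u)$ the resulting cost, and $\mathcal Q,\mathcal R$ the stacked weights. The Gauss-Newton Hessian and the QP cost are

$$
H(u):=\mathcal R+\nabla\psi(u)\mathcal Q\nabla\psi(u)^\top,\qquad q(d,u):=\nabla J(u)^\top d+\tfrac12d^\top H(u)d.
$$

Algorithm 1 restates the warm-started method of [2] with a constant step size $s$. The *cold start* is the same method with $v^{(k)}=0$ for all $k$.

**Algorithm 1** Warm-started variant to SQP.

Given $u^{(-1)}=u^{(0)}\in\mathcal U$, repeat for $k=0,1,\dots$

1. Compute $\hat v^{(k)}:=\Pi(2u^{(k)}-u^{(k-1)})-u^{(k)}$.
2. If $q(\hat v^{(k)},u^{(k)})<0$, *accept* and set $v^{(k)}:=\hat v^{(k)}$. Otherwise *reject* and set $v^{(k)}:=0$.
3. Set $u^{(k+1)}:=\Pi\big(u^{(k)}+v^{(k)}-s(H(u^{(k)})v^{(k)}+\nabla J(u^{(k)}))\big)$.

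We refer to the following assumptions.

**A1.** The point $u^*$ satisfies the KKT conditions with strict complementarity, that is, the partial derivative of $J$ at $u^*$ is nonzero for every component that lies on a bound.

**B1.** The dynamics are linear, and the constant Hessian satisfies $\mu I\preceq H\preceq LI$ with $\mu>0$.

Under B1, $u^*$ denotes the unique minimizer and $\kappa:=L/\mu$. The Armijo rule suggested in [2], with first trial $s\le1/L$ and sufficient decrease parameter at most $1/2$, then always returns $s$.

### B. A baseline bound

With $s=1/L$, the cold start contracts the distance to $u^*$ by the factor $1-1/\kappa$. It therefore needs at most $\kappa\ln(1/\epsilon)+1$ iterations to reach relative error $\epsilon$. Known results give the same rate for the warm start.

*Proposition 2.1:* Under B1 and $s\le 1/L$, Algorithm 1 satisfies, for $k\ge1$,

$$
\|u^{(k)}-u^*\|\le(s\mu)^{-1/2}(1-s\mu)^{k-1}\|u^{(0)}-u^*\|.
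$$

*Proof:* Here $q(v,u)=J(u+v)-J(u)$. Hence $u^{(k+1)}$ is a projected gradient step from a feasible point of cost at most $J(u^{(k)})$. For $s\le1/L$, such a step multiplies $J-J(u^*)$ by at most $(1-s\mu)^2$ [11]. The first step gives $J(u^{(1)})-J(u^*)\le\|u^{(0)}-u^*\|^2/(2s)$ [12, Theorem 3.1]. Strong convexity concludes the proof. ∎

## III. LOWER BOUND FOR LINEAR MPC

For an integer $m\ge3$, define

$$
\bar c(m):=\frac12+\frac m{2\pi}\tan\frac\pi m .
$$

Note that $\bar c(3)<1.33$ and that $\bar c(m)=1+O(m^{-2})$.

*Theorem 3.1:* Let $m\ge3$ and $c>\bar c(m)$. There exist $\kappa_0>0$ and $c_0\in(0,1)$, depending only on $m$ and $c$, with the following property. Let $L/\mu\ge\kappa_0$, $s\in(0,1/L]$ and $\sigma\in[0,1)$. Then there are a single-input problem (1) satisfying B1, with $6m$ states and horizon $N=6m$, and an initial guess $u^{(0)}\neq u^*$, such that Algorithm 1 accepts the warm start and satisfies

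$$
\|u^{(k)}-u^*\|\ \ge\ c_0\sqrt{sL}\,(1-cs\mu)^k\,\|u^{(0)}-u^*\| \tag{2}
$$

at every $k\ge1$ with $(1-cs\mu)^k\ge\sigma$. Moreover:

(i) if $\sigma>0$, then A1 holds;

(ii) if $\sigma=0$, then A1 fails and $u^{(0)}$ can be taken arbitrarily close to $u^*$. □

For $s=1/L$, consider the first $k$ with $\|u^{(k)}-u^*\|\le\epsilon\|u^{(0)}-u^*\|$. Let $T_N(\kappa,\epsilon)$ be its supremum over all initial guesses and all single-input problems of horizon $N$ that satisfy A1 and B1.

*Corollary 3.2:* With the constants of Theorem 3.1, for all $\kappa\ge\kappa_0$ and $0<\epsilon<c_0$,

$$
\Big(\frac\kappa c-1\Big)\ln\frac{c_0}\epsilon\ \le\ T_{6m}(\kappa,\epsilon)\ \le\ \kappa\ln\frac{\sqrt\kappa}\epsilon+2 .
$$

*Proof:* For the lower bound, take $\sigma=\epsilon/c_0$ and use $-\ln(1-c/\kappa)\le(\kappa/c-1)^{-1}$. The upper bound follows from Proposition 2.1. ∎

The choice $m=3$, $c=1.33$ gives the factor $3/4$ of the abstract. The next three subsections prove Theorem 3.1.

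### A. Two inputs, one of which saturates

After multiplying $J$ by $s$, we can assume that $s=1$ and $L\le1$. Since $c>\bar c(m)$, we can fix $\gamma$ and $\alpha>1$ such that

$$
\gamma>\frac92\,m\tan\frac\pi m,\qquad \alpha\Big(\frac12+\frac\gamma{9\pi}\Big)<c. \tag{3}
$$

Set

$$
p:=\Big\lceil\frac{\pi}{m\sqrt{\alpha\mu}}\Big\rceil,\qquad h:=\frac\pi{mp},\qquad\lambda:=\sin^2h,\qquad\eta:=\sqrt{\gamma h}.
$$

Both $h^2$ and $\lambda$ equal $\alpha\mu(1+O(h))$. In this section, the constants in $O(\cdot)$ depend only on $m,\gamma,\alpha$, and $\kappa_0$ is chosen so that $h$ is sufficiently small.

Consider two inputs $\xi=(y,\eta w)$, subject to $w\ge0$, with cost

$$
\phi(\xi):=\lambda\Big[\tfrac12y^2+\eta^2\big(2w^2-yw+\sigma hw\big)\Big].
$$

Its Hessian with respect to $\xi$ has eigenvalues $\lambda(1+O(h))$ and $\lambda(4+O(h))$. Start from $\xi_{-1}=\xi_0=(-1,0)$ and, for now, always accept the warm start. With $[\cdot]_+:=\max\{\cdot,0\}$, the iteration is

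$$
\begin{aligned}
\hat y_k&=2y_k-y_{k-1}, & y_{k+1}&=(1-\lambda)\hat y_k+\lambda\gamma h\,\hat w_k,\\
\hat w_k&=[2w_k-w_{k-1}]_+, & w_{k+1}&=[(1-4\lambda)\hat w_k+\lambda g_k]_+,
\end{aligned} \tag{4}
$$

where $g_k:=\hat y_k-\sigma h$. With $\hat\xi_k:=(\hat y_k,\eta\hat w_k)$, the quantity examined by the test is $\tau_k:=\phi(\hat\xi_k)-\phi(\xi_k)$.

Let $z_k:=(y_k-y_{k-1})\cot h+iy_k\in\mathbb C$. We call $k_0$ a *base index of amplitude* $\rho>0$ if

$$
w_{k_0}=0,\qquad z_{k_0}=\rho e^{it_{k_0}},\qquad|t_{k_0}+\pi/2|\le h .
$$

The index $0$ is a base index of amplitude $1$. The motion after a base index is described by

$$
\begin{aligned}
W(t)&:=\tfrac13[\sin t]_+(1-\cos t),\\
a(t)&:=-\tfrac12\big(t+\tfrac\pi2\big)+\gamma\int_0^te^{-i\theta}W(\theta)\,d\theta,\\
\Gamma_1(t)&:=W'(t)\big(4W(t)-\sin t\big)-W(t)\cos t,\\
\Gamma_2(t)&:=\int_0^t\sin(2t-\theta)W(\theta)\,d\theta,
\end{aligned}
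$$

and $\Gamma:=\Gamma_1+\Gamma_2$. The function $\Gamma_1$, extended by zero at the multiples of $\pi$, is Lipschitz continuous.

*Lemma 3.3:* Let $k_0$ be a base index of amplitude $\rho\ge\sigma$, and let $t_k:=t_{k_0}+(k-k_0)h$. For all $k\ge k_0$ with $t_k\le11\pi/2$,

$$
z_k=\rho e^{it_k}\big(1+h\,a(t_k)+O(h^2)\big),\qquad w_k,\hat w_k=\rho\big(W(t_k)+O(h)\big), \tag{5}
$$

$$
\tau_k=\lambda\rho^2h^2\Big(\tfrac14+\gamma\Gamma(t_k)+D(t_k)+O(h)\Big), \tag{6}
$$

where $D(t):=\big(\frac1{2h}-\frac t2-\frac\pi4\big)\sin2t+\frac14\cos2t$. Further, there is a base index $k_0'$ with $t_{k_0'}=3\pi/2+O(h)$ whose amplitude $\rho'$ satisfies

$$
(1-c\mu)^{k_0'-k_0}\rho\le\rho'\le\rho. \tag{7}
$$

*Proof:* Dividing $y$, $w$ and $\sigma$ by $\rho$, we can assume that $\rho=1$ and $\sigma\le1$.

*1) A priori bounds.* From (4),

$$
z_{k+1}=e^{ih}\big(z_k\cos h+\gamma h\,\hat w_k\sin h\big),\qquad\hat y_k=\operatorname{Im}(e^{ih}z_k)/\cos h. \tag{8}
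$$

Define $h'=2h+O(h^3)$ by $\sin h'=2\sin h$, and let

$$
\zeta_k:=(\hat w_k-w_k)\cot h'+iw_k,\qquad\tilde\zeta_{k+1}:=e^{ih'}\big(\zeta_k\cos h'+\tfrac12g_k\sin h\big).
$$

Expanding gives $\tilde\zeta_{k+1}=(\tilde w-w_k)\cot h'+i\tilde w$, where $\tilde w:=(1-4\lambda)\hat w_k+\lambda g_k$. Thus

$$
\hat w_{k+1}=[2\tilde w-w_k]_+=\big[\operatorname{Im}(e^{ih'}\tilde\zeta_{k+1})\big]_+/\cos h'. \tag{9}
$$

If (9) is positive, no clipping occurs and $\zeta_{k+1}=\tilde\zeta_{k+1}$. Otherwise, either $\tilde w\le0$ and $\zeta_{k+1}=0$, or $0<\tilde w\le w_k/2$ and $\zeta_{k+1}=-\tilde w\cot h'+i\tilde w$. In all cases $|\zeta_{k+1}|\le|\tilde\zeta_{k+1}|$.

It follows that $1+|z_k|+|\zeta_k|$ grows by a factor at most $1+O(h)$ per step. Since $\zeta_{k_0}=0$, it remains bounded over the $O(1/h)$ steps considered. In particular, $w_k=O(1)$, while $\hat w_k-w_k$ and $w_{k+1}-w_k$ are $O(h)$. By (8), $z_{k+1}=e^{ih}z_k+O(h^2)$, and hence

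$$
z_k=e^{it_k}+O(h),\qquad g_k=\sin t_k+O(h),\qquad g_{k+1}-g_k=h\cos t_k+O(h^2). \tag{10}
$$

Therefore $g_k$ changes sign exactly once near each multiple of $\pi$, at distance $O(h)$ from it, and nowhere else.

*2) Leaving the bound.* Let $k_1$ be the first index after $k_0$ with $g_{k_1}>0$. Then $t_{k_1}=O(h)$, and $\zeta_k=0$ for $k_0\le k\le k_1$. Without clipping, $\zeta_k$ would subsequently equal

$$
Z_k:=\tfrac12\sin h\sum_{l=k_1}^{k-1}(\cos h')^{k-1-l}e^{i(k-l)h'}g_l .
$$

By (10), this is a Riemann sum up to an error $O(h)$:

$$
Z_k=\tfrac12\int_0^{t_k}e^{2i(t_k-\theta)}\sin\theta\,d\theta+O(h)=\tfrac12V'(t_k)+iV(t_k)+O(h),
$$

where $V(t):=\frac13\sin t\,(1-\cos t)$.

For $k>k_1$ and $t_k\le1$, every term of $\operatorname{Im}(e^{ih'}Z_k)$ is positive. For $t_k\ge1$ we use $\operatorname{Im}(e^{ih'}Z_k)=V(t_k)+O(h)$, together with $V>0$ on $[1,\pi)$, $V(\pi)=0$ and $V'(\pi)=-2/3$. By (9), the first $k_2>k_1$ with $\hat w_{k_2}=0$ satisfies $t_{k_2}=\pi+O(h)$, and $\zeta_k=Z_k$ for $k_1\le k<k_2$.

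*3) Returning to the bound.* Let $k_3$ be the first index greater than $k_2$ with $g_{k_3}\le0$, so that $k_3=k_2+O(1)$. We have $w_{k_2+1}=[\lambda g_{k_2}]_+=O(h^3)$ and $w_{k+1}\le2w_k+\lambda|g_k|$. Hence $w_{k_3}=O(h^3)$.

Suppose that $\hat w_k>0$ for $k_3\le k\le k_3+n$, where $n\le1/(2h)$. By (4) and (10),

$$
w_{k+1}-2w_k+w_{k-1}\le\lambda g_k\le-\tfrac12\lambda h(k-k_3),\qquad k_3\le k<k_3+n.
$$

Summing twice gives $0\le w_{k_3+n}\le(n+1)w_{k_3}-\lambda h(n^3-n)/12$, so $n=O(1)$. Thus $\hat w_k$ vanishes within $O(1)$ steps after $k_3$. From the next index on, $w_k=\hat w_k=0$ until $g_k$ becomes positive near $2\pi$. Steps 2 and 3 then apply to each of the next two periods.

We conclude that

$$
w_k=W(t_k)+O(h),\qquad\hat w_k-w_k=hW'(t_k)+O(h^2), \tag{11}
$$

except possibly when $t_k$ is within $O(h)$ of a multiple of $\pi$. At those exceptional indices, $w_k$, $\hat w_k$, $g_k$, $W(t_k)$ and $\Gamma_1(t_k)$ are all $O(h)$.

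*4) The expansions.* The second part of (5) is now proven. By (8), the increment of $e^{-it_k}z_k$ is $h^2\big(-\frac12+\gamma e^{-it_k}W(t_k)\big)+O(h^3)$, and summation gives the first part. Next,

$$
\frac{\tau_k}\lambda=\tfrac12(\hat y_k^2-y_k^2)+\gamma h\Big[(\hat w_k-w_k)(2\hat w_k+2w_k-g_k)-w_k(\hat y_k-y_k)\Big].
$$

The bracket equals $h\Gamma_1(t_k)+O(h^2)$. This follows from (11) at ordinary indices, and at exceptional indices both quantities are $O(h^2)$. Since $\hat y_k-y_k=\tan h\operatorname{Re}z_k$,

$$
\begin{aligned}
\tfrac12(\hat y_k^2-y_k^2)&=\tfrac12\tan h\operatorname{Im}(z_k^2)+\tfrac12\tan^2h\,(\operatorname{Re}z_k)^2\\
&=\tfrac h2\sin2t_k+h^2\operatorname{Im}\big(e^{2it_k}a(t_k)\big)+\tfrac{h^2}4(1+\cos2t_k)+O(h^3).
\end{aligned}
$$

Substituting the definition of $a$ proves (6).

*5) The next base index.* The argument of $z_k$ equals $t_k+O(h)$ and increases by $h+O(h^2)$ per step. It is therefore within $h$ of $3\pi/2$ at some $k_0'=k_0+2\pi/h+O(1)$, and $w_{k_0'}=0$ by Step 3. Since $\int_0^\pi W(\theta)\cos\theta\,d\theta=-2/9$, (5) gives

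$$
\rho'=1-\Big(\pi+\frac{2\gamma}9\Big)h+O(h^2).
$$

On the other hand, $(1-c\mu)^{k_0'-k_0}=1-2\pi ch/\alpha+O(h^2)$. Thus (3) implies (7). ∎

### B. Averaging over delayed copies

A single pair does not pass the test at every step, because of the large oscillating term $D$ in (6). We remove this term with the average

$$
(\mathcal AF)(t):=\frac1{2m^2}\sum_{j=0}^{2m-1}\sum_{n=0}^{m-1}F\Big(t+\frac{(j+n)\pi}m\Big)=:\sum_{l=0}^{3m-2}\omega_lF\Big(t+\frac{l\pi}m\Big).
$$

The weights $\omega_l$ are positive and sum to one.

*Lemma 3.4:* The operator $\mathcal A$ annihilates $\sin2t$, $\cos2t$ and $t\sin2t$. Moreover, for all $t$,

$$
(\mathcal A\Gamma)(t)\le-\frac1{18\,m\tan(\pi/m)}.
$$

*Proof:* The operator multiplies $e^{i\nu t}$ by a product of two geometric sums, both of which vanish at $\nu=2$. This double zero proves the first claim.

Direct differentiation on $(0,\pi)$ gives

$$
\begin{aligned}
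9\Gamma_1&=\tfrac14\sin t-\sin2t-\tfrac34\sin3t+\sin4t,\\
9(\Gamma_2''+4\Gamma_2)&=9(3W\cos t+W'\sin t)=-\tfrac34\sin t+6\sin2t-\tfrac{15}4\sin3t.
\end{aligned}
$$

Hence $\Gamma''+4\Gamma$ equals $\frac23(\sin2t-2\sin4t)$ on $(0,\pi)$ and zero on $(\pi,2\pi)$, and this pattern has period $2\pi$. The function $\Gamma$ is continuous, and $\Gamma_2$ is continuously differentiable. Since $\Gamma_1'(0^+)=0$ and $\Gamma_1'(\pi^-)=4/9$, the derivative $\Gamma'$ jumps by $-4/9$ at the odd multiples of $\pi$ and is continuous elsewhere.

For $m\ge3$, both $\sin2t$ and $\sin4t$ sum to zero over $m$ consecutive points spaced by $\pi/m$. Therefore $U:=\mathcal A\Gamma$ satisfies $U''+4U=0$ between the multiples of $\pi/m$, and $U'$ jumps by $-2/(9m)$ at each of them.

Further, $\Gamma(t+2\pi)-\Gamma(t)=\int_0^{2\pi}\sin(2t-\theta)W(\theta)\,d\theta$ is a combination of $\sin2t$ and $\cos2t$. Telescoping the sum over $j$ then shows that $U$ has period $\pi/m$. These conditions determine

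$$
U(t)=-\frac{\cos(2t-\pi/m)}{18\,m\sin(\pi/m)},\qquad0\le t\le\pi/m,
$$

whose maximum is attained at the endpoints. ∎

### C. Proof of Theorem 3.1

*1) The slow trajectory.* Define

$$
X_k:=\big(\sqrt{\omega_l}\,\xi_{k+lp}\big)_{l=0}^{3m-2}\in\mathbb R^{6m-2},\qquad\Phi(X):=\sum_{l=0}^{3m-2}\omega_l\,\phi\big(X^l/\sqrt{\omega_l}\big),
$$

where $X^l$ is the $l$-th pair of components. Define $\hat X_k$ from $\hat\xi_k$ in the same way. By separability, $\hat X_k$ is the projection of $2X_k-X_{k-1}$, and $X_{k+1}$ is the projected gradient step for $\Phi$ from $\hat X_k$.

Call $k$ *admissible* if $(1-c\mu)^k\ge\sigma$. Starting from the index $0$, apply Lemma 3.3 repeatedly. By (7), every admissible $k$ lies in an interval $[k_0,k_0')$, where $k_0$ is a base index of amplitude $\rho\in[(1-c\mu)^k,1]$.

We have $t_{k+lp}=t_k+l\pi/m$, and all these indices and their successors lie in the range of the lemma. Lemma 3.4 and (3) give

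$$
\Phi(\hat X_k)-\Phi(X_k)=\sum_l\omega_l\tau_{k+lp}\le\lambda\rho^2h^2\Big(\frac14-\frac\gamma{18\,m\tan(\pi/m)}+O(h)\Big)<0. \tag{12}
$$

Since $\mathcal A\sin^2=1/2$, the squared norms of $X_k$, $\hat X_k$ and $X_{k+1}$ all equal $\rho^2(\frac12+O(h))$. These norms are thus at most $1$, and

$$
\|X_k\|\ge\tfrac12(1-c\mu)^k. \tag{13}
$$

*2) The first step.* Algorithm 1 starts without momentum, so we add an input $r$ that acts only once. A last, decoupled input $r'$ makes the largest Hessian eigenvalue equal to $L$, as in [9, Remark 3.5]. For a constant $\beta\ge1$, set

$$
r_0:=\beta/\sqrt L,\qquad b:=\big(X_0-\nabla\Phi(X_0)-X_1\big)/r_0,
$$

$$
J(X,r,r'):=\Phi(X)+r\,b^\top X+\tfrac L4r^2+2r_0r+\tfrac L2r'^2. \tag{14}
$$

Each pair in $X$ is constrained to $[-2,2]\times[0,2]$, while $r\in[0,r_0]$ and $r'\in[-2,2]$.

By (5), $\|b\|=O(h)/r_0$. We can therefore fix $\beta$, depending only on $m,\gamma,\alpha$, such that $4\|b\|^2/L\le(\alpha-1)\mu/2$. Then

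$$
|2r\,b^\top X|\le\tfrac L4r^2+\tfrac12(\alpha-1)\mu\|X\|^2 .
$$

For small $h$, the eigenvalues of $\nabla^2\Phi$ lie in $[\frac12(1+\alpha)\mu,\,5\alpha\mu]$. Hence $\mu I\preceq\nabla^2J\preceq LI$ for $\kappa_0$ large.

At the origin, the partial derivatives of $J$ vanish for the free components. They equal $2r_0$ for $r$, and $\sigma\lambda\eta h\sqrt{\omega_l}$ for the second component of $X^l$. Thus $u^*=0$, and A1 holds exactly when $\sigma>0$.

Take $u^{(0)}:=(X_0,r_0,0)$. Since $\|b\|\le1\le r_0$, we have $\partial J/\partial r\ge r_0$ whenever $\|X\|\le1$. By the choice of $b$, the first step gives $u^{(1)}=(X_1,0,0)$. From then on $r$ stays at zero, the bounds $\pm2$ are not reached, and (12) shows that the warm start is accepted.

By induction, $u^{(k)}=(X_k,0,0)$ for all admissible $k\ge1$. Since $\|u^{(0)}\|\le2\beta/\sqrt L$, inequality (13) yields (2) with $c_0=1/(4\beta)$. If $\sigma=0$, multiplying $u^{(0)}$ by any number in $(0,1]$ multiplies all iterates by that number, which proves (ii).

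*3) The MPC problem.* Write (14) as $\frac12u^\top Hu+\ell^\top u$, with $u\in\mathbb R^N$ and $N=6m$. Let $C$ be the cyclic shift with $Ce_n=e_{n-1}$, indices taken modulo $N$. The single-input system $x_{j+1}=Cx_j+e_Nu_j$ satisfies $x_N=x_0+u$. With

$$
Q=0,\qquad R=\mu/2,\qquad P=H-\tfrac\mu2I,\qquad x_0=P^{-1}\ell,
$$

the cost in (1) equals (14) up to a constant. ∎

### D. Other acceptance tests

Two natural modifications of the test do not restore acceleration.

*Proposition 3.5:* Theorem 3.1 also holds for each of the following tests.

(i) Accept if $q(\hat v,u)+\theta\,\hat v^\top H\hat v<0$, for a fixed $\theta\ge0$. Here $\bar c(m)$ is replaced by $\frac12+(1+2\theta)\frac m{2\pi}\tan\frac\pi m$, and the constants also depend on $\theta$.

(ii) Compute the next iterate from both initializations, and keep the one with lower cost.

*Proof:* (i) Along the constructed trajectory, (5) gives $\hat v^\top H\hat v=\lambda\rho^2h^2(\frac12+O(h))$. The term $1/4$ in (12) thus becomes $(1+2\theta)/4$. It suffices to multiply the lower bound on $\gamma$ in (3) by $1+2\theta$.

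(ii) At both $\xi_k$ and $\hat\xi_k$, the gradient of $\phi$ is $\lambda\rho\,(\sin t_k+O(h),\,O(\eta))$. A projected gradient step from either point lowers $\phi$ by $\lambda^2\rho^2(\sin^2t_k+O(h))$. The two decreases differ by $O(\lambda\rho^2h^3)$, which is absorbed by the error term in (12). ∎

For $\theta=1/2$, test (i) passes only if $\hat v$ minimizes $q(\cdot,u)$ over the segment $[0,\hat v]$. The lower bound therefore also applies to the method that chooses the best initialization on that segment.

## IV. LOCAL ACCELERATION IN NONLINEAR MPC

We now show that the warm start is accelerated once the active set stops changing. Besides A1, we use the following assumption.

**C1.** The dynamics are twice continuously differentiable. Let $A$ and $G$ be the principal submatrices of $\nabla^2J(u^*)$ and $H(u^*)$, respectively, on the components that are not on a bound. Then $\mu I\preceq A\preceq LI$ and $G^2\preceq LA$, with $\mu>0$.

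Such $\mu$ and $L$ exist whenever $A\succ0$, so the Gauss-Newton approximation need not be accurate. Under B1 we have $G=A$, and C1 holds with the same constants.

*Theorem 4.1:* There exist absolute constants $c_1,c_2>0$ with the following property. If A1 and C1 hold and $0<s\le c_1/L$, then there are a neighborhood of $u^*$ and a constant $C_0$, depending on the problem and on $s$, such that Algorithm 1 satisfies

$$
\|u^{(k)}-u^*\|\le C_0\big(1-c_2\sqrt{s\mu}\big)^k\|u^{(0)}-u^*\|
$$

for all $k$ and every feasible $u^{(0)}$ in that neighborhood. □

We scale again to $s=1$ and put $\delta:=\sqrt L$. The auxiliary symbols of Section III are no longer in use, and the constants in $O(\cdot)$ are now absolute. By C1, $\|A\|\le\delta^2$, $\|G\|\le\delta^2$ and $\|GA^{-1/2}\|\le\delta$. On the free components, the linearized iteration and test are

$$
v_{k+1}=v_k-Gv_k-Ae_k,\qquad e_{k+1}=e_k+v_{k+1},\qquad\tau_k:=v_k^\top Ae_k+\tfrac12v_k^\top Gv_k. \tag{15}
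$$

*Lemma 4.2:* If $\delta$ is below a suitable absolute constant, the following hold for (15).

(a) There is $n_0$, depending on $A$ and $G$, such that every $(e_0,v_0)\ne0$ gives $\tau_k>0$ for some $k\le n_0$.

(b) There is $n_1=O(\mu^{-1/2})$ such that $v_0=0\ne e_0$ gives $\tau_k>0$ for some $k\le n_1$.

(c) If $v_0=0$, then for all $k\ge1$ we have $\|Ae_k\|\le2\|Ae_0\|$ and

$$
2\|Ae_k\|^2\le\tfrac{10}9\|Ae_0\|^2-(\tau_k-\tau_{k-1}).
$$

*Proof:* Let $M:=I-G/2-A/4$, $K:=M^{-1/2}A^{1/2}$ and $\tilde G:=M^{-1/2}GM^{-1/2}$. Define

$$
\xi_k:=\begin{bmatrix}A^{1/2}(e_k-v_k/2)\\M^{1/2}v_k\end{bmatrix},\qquad B:=\begin{bmatrix}0&K^\top\\-K&-\tilde G\end{bmatrix},\qquad\Sigma:=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
$$

Both $\|B\|$ and $\|K^{-1}\tilde G\|$ are $O(\delta)$, and block inversion gives $\|B^{-1}\|=O(\mu^{-1/2})$.

The recursion (15) reads $\xi_{k+1}-\xi_k=\frac12B(\xi_{k+1}+\xi_k)$. Thus $\xi_k=S^k\xi_0$ with $S:=(I-B/2)^{-1}(I+B/2)$, and $\|S\|\le1$ because $B+B^\top\preceq0$. Since $\Sigma B$ is symmetric, $S^\top\Sigma=\Sigma S$. Consequently

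$$
2\tau_k=\vartheta_k+v_k^\top Av_k,\qquad\vartheta_k:=\xi_k^\top\Sigma B\xi_k=\xi_0^\top\Sigma BS^{2k}\xi_0. \tag{16}
$$

(a) A real eigenvalue $\nu$ of $B$ would satisfy

$$
\nu^2\|b\|^2+\nu\,b^\top\tilde Gb+\|K^\top b\|^2=0
$$

for some real $b\ne0$. This is impossible, since $b^\top\tilde Gb=O(\delta)\|b\|\,\|K^\top b\|$. The eigenvalues of $S$ are therefore non-real with positive real part, and $S^2$ has no real eigenvalue.

By Pólya's theorem [13, Section 2.24], a polynomial that is positive on $[0,\infty)$ has a multiple with positive coefficients. Applying this to the characteristic polynomial of $S^2$ gives $\sum_{k=0}^{n_0}\omega_kS^{2k}=0$, with all $\omega_k>0$ and $n_0\ge2$. By (16),

$$
2\sum_{k=0}^{n_0}\omega_k\tau_k=\sum_{k=0}^{n_0}\omega_kv_k^\top Av_k .
$$

The right-hand side is positive, because $v_0=v_1=0$ would force $e_0=0$.

(b) Let $\chi=[\chi_1;\chi_2]:=B^{-1}\xi_0$. From $v_0=0$ we get $\chi_1=-K^{-1}\tilde G\chi_2$, so $\chi^\top\Sigma\chi=-(1-O(\delta^2))\|\chi\|^2$. Put

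$$
E:=(I-B/2)^2,\qquad F_k:=\chi^\top\Sigma B^{-1}E^4S^{2k}\chi .
$$

Let $\Delta$ denote the forward difference. Since $S^2-I=2BE^{-1}$,

$$
|F_k|=O(\mu^{-1/2})\|\chi\|^2,\qquad F_1-F_0=2\chi^\top\Sigma E^3\chi\le-\|\chi\|^2,\qquad\Delta^4F_k=16\vartheta_k .
$$

Suppose that $\tau_k\le0$ for all $k\le3n$, where $n\ge2$. Then $\Delta^4F_k\le0$ on this range, by (16). A fourth divided difference on integer nodes is a convex combination of those on consecutive integers between its extreme nodes [14]. Hence

$$
0\ \ge\ F[0,1,n,2n,3n]=\frac{F_0-F_1}{6n^3}+O\big(n^{-4}\mu^{-1/2}\big)\|\chi\|^2,
$$

which forces $n=O(\mu^{-1/2})$.

(c) Let $\rho:=\|Ae_0\|$. We have $\|B\xi_k\|\le\|B\xi_0\|=(1+O(\delta))\rho$, where

$$
B\xi_k=\big[A^{1/2}v_k;\ -M^{-1/2}(Ae_k-\tfrac12Av_k+Gv_k)\big].
$$

The first block shows that $\|Av_k\|$ and $\|Gv_k\|$ are $O(\delta\rho)$. Therefore

$$
\|Ae_k\|^2+v_k^\top Av_k\le(1+O(\delta))\rho^2 .
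$$

Further, $v_k-v_{k-1}=-Ae_k+O(\delta\rho)$, so

$$
\begin{aligned}
\tau_k-\tau_{k-1}&=v_k^\top Av_k+(v_k-v_{k-1})^\top\big(Ae_{k-1}+\tfrac12G(v_k+v_{k-1})\big)\\
&=v_k^\top Av_k-\|Ae_k\|^2+O(\delta\rho^2).
\end{aligned}
$$

Both claims follow from the last two displays. ∎

*Proof of Theorem 4.1:* By A1, a step taken near $u^*$ with small $\hat v$ places every active component on its bound and clips no free component. After the first step, the active components of $u-u^*$ and of $\hat v$ therefore vanish.

Let $(e,v)$ denote their free components. If $(e,v)=0$, the algorithm remains at $u^*$. Otherwise, over any bounded number of accepted steps, $(e,v)$ follows (15) up to an error $o(r)$, where $r$ is its initial norm. The tested quantity equals $\tau_k+o(r^2)$. By compactness of the unit sphere, Lemma 4.2(a) and (b) hold with a margin proportional to $r^2$. They thus apply to Algorithm 1 near $u^*$.

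By (a), a first rejection occurs after a bounded number of steps. Each rejection resets $v$ to zero; let $e_0$ be the error at that moment. By (b), the next rejection occurs $k\le n_1$ steps later. At that step $\tau_k\ge-o(\|e_0\|^2)$, while $\tau_{k-1}\le o(\|e_0\|^2)$.

Since $5/9<9/16$, part (c) gives $\|Ae_k\|\le\frac34\|Ae_0\|$ for the actual iterates, in a small enough neighborhood. Between the two rejections, $\|Ae\|\le3\|Ae_0\|$. By induction, the iterates stay near $u^*$ and converge at the rate $(3/4)^{1/n_1}\le1-c_2\sqrt\mu$. ∎

Theorems 3.1 and 4.1 both apply at $s=c_1/L$. By Theorem 3.1(ii), assumption A1 cannot be dropped from Theorem 4.1. By Theorem 3.1(i), no accelerated bound holds uniformly over the linear problems of horizon 18 that satisfy A1, even if $C_0$ is allowed to depend on $\kappa$.

## V. OUTLOOK AND CONCLUSION

For small enough constant steps, the warm start of [2] is locally accelerated at strictly complementary solutions that satisfy second order sufficiency. Repeated saturation can nevertheless postpone this regime past any prescribed accuracy. For constant steps up to $1/L$, an a priori rate that is valid for all horizons cannot improve on that of the cold start, to leading order in $s\mu$.

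The lower bound does not cover step size rules that try steps larger than $1/L$, and the threshold $\kappa_0$ has not been computed. It remains open which is the shortest horizon that forces a linear dependence on $\kappa$, and whether a single fixed horizon attains the limiting factor $1$.
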